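# The Bayesian Scenario Bound by Deletion of One Scenario

Claude

*Autonomous unpublished manuscript*

**Abstract—** Garatti and Campi bounded the distribution of the risk of a convex scenario program, conditional on the complexity of its solution, using only a prior on the distribution of the complexity. This note gives a short, self-contained proof of their theorem under their assumptions: scenarios that are i.i.d. given the unknown parameter, and a solution selected by a fixed tie-break rule. The proof rests on one inequality, obtained by deleting a single scenario, and it does not enumerate support sets. It also yields the theorem with a smaller constant, one already known for unconditional bounds. The gain in simplicity is limited. The proof is shorter than the published one, but we do not claim that it is simpler than an economical rewriting of the union bound used there.

## I. INTRODUCTION AND PROBLEM POSITION

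Let $f$ be a convex cost on a convex set $\mathcal X\subseteq\mathbb R^d$, and let each $\delta$ in a measurable space $(\Delta,\mathcal D)$ specify a convex constraint $\mathcal X_\delta$. A sample $\delta_1,\dots,\delta_n$ of scenarios defines the program

$$
SP_n:\qquad \min_{x\in\mathcal X} f(x)\quad\text{subject to}\quad x\in\bigcap_{i=1}^n\mathcal X_{\delta_i}.
$$

Ties are broken by fixed convex functions $t_1,t_2,\dots$, minimized in succession. The *solution* $x_n^*$ is thus the feasible point that precedes every other one in the lexicographic order of $(f,t_1,t_2,\dots)$. A point that comes first in a set also comes first in every subset containing it, so:

**(S)** If $x$ is the solution over a feasible set $F$ and $x\in F'\subseteq F$, then $x$ is the solution over $F'$.

The sample size of interest is $N\ge d$. We assume that $SP_N$ has a solution; smaller programs need not have one. As in [6], all events and functions considered are taken to be measurable.

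*Definition 1 (violation):* When the scenarios have law $\mathbb P$, the violation, or risk, of $x$ is $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$. ★

*Definition 2 (support set):* A support set of $SP_n$ is a sub-sample whose program also has solution $x_n^*$. The complexity $s_n^*$ is the least cardinality of a support set. ★

Garatti and Campi [6] showed that observing $s_N^*=h$ gives no useful conditional guarantee on the risk unless something is known about $\mathbb P$. They also showed that a prior on the distribution of $s_N^*$ is enough to obtain one. This is Theorem 1 below. Their proof estimates the contribution of each of the $\binom Nh$ candidate support sets, adds the estimates, and splits an integral over the prior into two regions. The first two steps are the sample compression argument of Littlestone and Warmuth [9], [5]. The Bayesian theory is developed further in [7], whose additional results are not addressed here.

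We instead delete one scenario and count in two ways. This device is not new. It underlies Efron's identity [4], the sampling lemma of Gärtner and Welzl [8], and the bound on the mean risk in [3]. The closest statement we know is Calafiore's identity [2, eq. (8)], which relates the risk at sample sizes $n-1$ and $n$. Lemma 1 below is a one-sided variant that also tracks the complexity, so that it can be iterated.

The note is organized as follows:

- Section II recalls the Bayesian model;
- Section III proves the theorem, compares the two proofs, and improves the constant;
- Section IV recovers the formula of [6] for Dirichlet priors;
- Section V evaluates both constants on the example of [6].

## II. THE BAYESIAN SETUP

A parameter $\vartheta\in\Theta$ is drawn from a prior $\pi$. Given $\vartheta$, the scenarios are independent with common law $\mathbb P_\vartheta$, where $\mathbb P_\vartheta$ is a transition probability. Write $V_\vartheta$ for the violation under $\mathbb P_\vartheta$, and $\mathrm P$ for the joint law of $\vartheta$ and the sample. We wish to bound from below

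$$
F_V(\epsilon\,|\,s_N^*=h)=\mathrm P\{V_\vartheta(x_N^*)\le\epsilon\mid s_N^*=h\}.
$$

Let $p_k=\mathbb P_\vartheta^N\{s_N^*=k\}$, and let $\pi'$ be the law of $\boldsymbol p=(p_0,\dots,p_d)$ induced by $\pi$. Convexity gives $s_N^*\le d$ [3], so $\boldsymbol p$ lies in a simplex. This fact serves only to describe $\pi'$ and is not used in Section III. The symbol $\mathrm E$ denotes expectation with respect to $\pi$. For a function of $\boldsymbol p$, it is an integral with respect to $\pi'$. In particular, $\mathrm P\{s_N^*=h\}=\mathrm E[p_h]$.

## III. EVALUATION OF THE CONDITIONAL DISTRIBUTION OF THE VIOLATION

Fix $\vartheta$, $\epsilon\in[0,1]$ and $h\in\{0,\dots,d\}$. Call a sample of size $n$ *bad* if its program has a solution with violation above $\epsilon$ and complexity at most $h$. Let $q_n$ be the $\mathbb P_\vartheta^n$-probability of a bad sample.

*Lemma 1:* For $h<n\le N$,

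$$
(n-h)\,q_n\le n(1-\epsilon)\,q_{n-1}. \tag{1}
$$

*Proof:* Call $\delta_i$ *removable* if the other $n-1$ scenarios form a bad sample whose solution lies in $\mathcal X_{\delta_i}$. Since $\delta_i$ is independent of the others, it is removable with probability at most $(1-\epsilon)q_{n-1}$. The expected number of removable scenarios is therefore at most the right-hand side of (1).

In a bad sample, at least $n-h$ scenarios lie outside a given smallest support set. Deleting any one of them keeps that support set and, by (S), the solution. Each of them is thus removable, so the same expectation is at least the left-hand side of (1). ∎

*Theorem 1 (Garatti and Campi [6]):* In the setup of Sections I and II, suppose that $\mathrm P\{s_N^*=h\}>0$, and let

$$
b=b_h(\epsilon)=\min\left\{\binom Nh(1-\epsilon)^{N-h},\,1\right\}.
$$

Then, with $u^+=\max\{u,0\}$,

$$
F_V(\epsilon\,|\,s_N^*=h)\ \ge\ \frac{\mathrm E[(p_h-b)^+]}{\mathrm E[p_h]}
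\ =\ 1-\frac{\int_{\{p_h\le b\}}p_h\,\pi'(\mathrm d\boldsymbol p)+b\,\pi'\{p_h>b\}}{\int p_h\,\pi'(\mathrm d\boldsymbol p)}. \tag{2}
$$

*Proof:* Iterating (1) from $q_h\le1$ gives

$$
q_N\le\prod_{n=h+1}^N\frac{n(1-\epsilon)}{n-h}=\binom Nh(1-\epsilon)^{N-h},
$$

so $q_N\le b$. Hence, for every $\vartheta$,

$$
\mathbb P_\vartheta^N\{V_\vartheta(x_N^*)\le\epsilon,\ s_N^*=h\}\ \ge\ (p_h-q_N)^+\ \ge\ (p_h-b)^+ .
$$

Integrate over $\vartheta$ and divide by $\mathrm E[p_h]$. The equality in (2) follows from $(p_h-b)^+=p_h-\min\{p_h,b\}$. ∎

The last expression in (2) is the bound (12) of [6], with the same constant. Degenerate programs, multiple smallest support sets and the case $h=0$ need no separate treatment.

*Remark 1 (extent of the simplification):* The proof needs no sum over subsets, no conditioning on a candidate support set and no partition of $\Theta$. Independence is used for one scenario at a time, and the binomial coefficient appears only as the value of a product. In exchange, the proof uses (S) and an iteration, which the union bound does not need. The shorter Bayesian step is only a better arrangement of the one in [6]. If that arrangement is combined with a tersely written union bound, the result is at least as short as the proof above. We therefore fall short of a proof that is strictly simpler than every known argument.

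For a point-mass prior, (2) is equivalent to $\mathbb P_\vartheta^N\{V_\vartheta(x_N^*)>\epsilon,\ s_N^*=h\}\le b$. Every proof of Theorem 1 must thus establish the compression bound, and the rest takes only a few lines. ★

One advantage of (1) is that the iteration can start at any sample size.

*Corollary 1:* Under the assumptions of Theorem 1, (2) also holds with $b$ equal to

$$
c_h(\epsilon)=\min_{h\le m\le N}\frac{\binom Nh}{\binom mh}(1-\epsilon)^{N-m}\ \le\ b_h(\epsilon).
$$

*Proof:* Iterating (1) from $q_m\le1$ gives $q_N\le c_h(\epsilon)$, and the rest of the proof of Theorem 1 is unchanged. The choices $m=h$ and $m=N$ give the two terms in the definition of $b_h(\epsilon)$. ∎

The factor $n(1-\epsilon)/(n-h)$ is below one exactly when $n\epsilon>h$. For $\epsilon>0$, an optimal choice is therefore $m=\min\{N,\lfloor h/\epsilon\rfloor\}$.

The constant $c_h(\epsilon)$ is known from unconditional results; see Berger [1] and [2, eq. (17)]. Calafiore [2, Theorem 1] determines the sharp constant for the unconditional event $\{V(x_N^*)>\epsilon,\ s_N^*\le h\}$, which is a binomial tail. None of these results is used above.

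## IV. DIRICHLET PRIORS

Let $g_{\alpha,\beta}$ be the density of the $\mathrm{Beta}(\alpha,\beta)$ distribution, and let $\mathrm I_x(\alpha,\beta)=\int_0^x g_{\alpha,\beta}(t)\,\mathrm dt$.

*Theorem 2 ([6], for $b=b_h(\epsilon)$):* In the setup of Sections I and II, suppose that $\pi'=\mathrm{Dir}(\alpha_0,\dots,\alpha_d)$ with all $\alpha_k>0$. Put $\alpha=\alpha_h$ and $\beta=\sum_{k\ne h}\alpha_k$. For $b=b_h(\epsilon)$ or $b=c_h(\epsilon)$,

$$
F_V(\epsilon\,|\,s_N^*=h)\ \ge\ 1-\mathrm I_b(\alpha+1,\beta)-b\,\frac{\alpha+\beta}{\alpha}\bigl(1-\mathrm I_b(\alpha,\beta)\bigr). \tag{3}
$$

*Proof:* The Dirichlet marginal $p_h$ has density $g_{\alpha,\beta}$ and mean $\mu=\alpha/(\alpha+\beta)$. Moreover, $t\,g_{\alpha,\beta}(t)=\mu\,g_{\alpha+1,\beta}(t)$. The bound in (2) is therefore

$$
\frac1\mu\int_b^1(t-b)\,g_{\alpha,\beta}(t)\,\mathrm dt
=\int_b^1 g_{\alpha+1,\beta}(t)\,\mathrm dt-\frac b\mu\int_b^1 g_{\alpha,\beta}(t)\,\mathrm dt,
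$$

which is the right-hand side of (3). ∎

## V. NUMERICAL EXAMPLE

The control problem in [6, Section V] has $N=500$, $d=75$ and observed complexity $h=11$. Under the flat prior $\alpha_0=\dots=\alpha_{75}=1$, we have $\pi'\{p_h>t\}=(1-t)^{75}$ and $\mathrm E[p_h]=1/76$. The bound (2) then reduces to $(1-b)^{76}$.

At $\epsilon=0.12$, the original constant is $b_{11}\approx7.8\cdot10^{-6}$ and the bound exceeds $0.999$. At $\epsilon=0.1$, it is $b_{11}\approx0.46$ and the bound is uninformative. Starting the iteration at $m=110$ gives instead $c_{11}(0.1)\approx3.7\cdot10^{-11}$, and hence

$$
F_V(0.1\,|\,s_{500}^*=11)\ \ge\ 1-3\cdot10^{-9}.
$$
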